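\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{\large A single estimate for partial stabilization\\ of nonlinear systems with random disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theorem of Zuyev and Vasylieva on partial stabilization of It\^o control systems is revisited. Given a stochastic control Lyapunov function with the small control property on a cylinder $\|y\|\le H$, we give a short proof that their feedback law is continuous, ensures $y$-stability in probability, and steers $y$ to zero along almost every path that exists in the cylinder for all time. Stability and convergence follow from one explicit estimate, obtained by a single application of Dynkin's formula. Two examples show that the restriction to such paths, which is tacit in the original statement, cannot be removed.
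\end{abstract}

\section{Introduction}

Lyapunov's direct method reduces the stability analysis of a randomly perturbed system to an inequality for its generator~\cite{Kushner,Khas}. For a control system, one also has to achieve this inequality by a sufficiently regular feedback. In the deterministic case this is done by Artstein's theorem~\cite{Artstein} and by Sontag's explicit formula~\cite{Sontag}. Their stochastic counterparts can be found in~\cite{Florch}.

Often only a part $y$ of the state has to be stabilized~\cite{RO}. Lyapunov conditions for partial stability in probability have been given in~\cite{Sharov,Vor,ZV19}, and control Lyapunov functions have been applied to deterministic partial stabilization in~\cite{Z2000}. In the paper~\cite{ZV}, Zuyev and Vasylieva proposed a Sontag-type formula for partial stabilization of It\^o equations. They refer to~\cite{Z2000} for its continuity, and analyze the closed loop by the classical scheme of~\cite{Kushner,Khas}. The shortest form of this scheme known to us has four steps. The Lyapunov function $V$ is shown to be a supermartingale along solutions, a maximal inequality gives stability, Doob's convergence theorem provides a limit of $V$, and integrability of the dissipation shows that the limit is zero. For discrete-time processes, Neri, Pischke, and Powell~\cite{NPP} avoid Doob's theorem: they first establish decay in the mean, and then apply Ville's maximal inequality from a late time onwards.

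The purpose of this note is to prove the theorem of~\cite{ZV} with no separate probabilistic argument for convergence. We carry out the usual first-passage proof of \emph{stability} once, with $V$ replaced by a function that is nearly a small constant at time $0$ and equals $V$ from time $T$ onwards. The resulting estimate gives stability for $T=0$ and convergence as $T\to\infty$. No martingale convergence theorem, recurrence argument, or Markov property is used. On $[0,T]$, our function is the exponentially weighted one familiar from Kushner's finite-time estimates~\cite[Ch.~III]{Kushner}, where it bounds excursions \emph{before} $T$. Freezing the weight at $T$ makes it bound excursions \emph{after} $T$, which merges the two stages found in~\cite{NPP}. Continuity of the feedback is proved by an elementary bound of the kind used in~\cite{Sontag} near the origin, applied here to all singular points at once.

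The proof is given in Section~3. The convergence statement concerns paths that exist for all time in the domain of $V$, as the definitions of~\cite{ZV} presuppose. Sections~4 and~5 show that the hypotheses do not force all paths to have this property, and that the statement fails without it.

\section{Notations and definitions}

We split the state as $x=(y,z)\in\mathbb R^m\times\mathbb R^p$, $m+p=n$, fix $H>0$, and put $\mathcal D_H=\{x:\|y\|\le H\}$. The control system is
\begin{equation}\label{sys}
dx=(f(x)+g(x)u)\,dt+\sigma(x)\,dw(t),\qquad x\in\mathcal D_H,\quad u\in\mathbb R^k,
\end{equation}
where $w$ is a standard $k$-dimensional Wiener process, the maps $f:\mathcal D_H\to\mathbb R^n$ and $g,\sigma:\mathcal D_H\to\mathbb R^{n\times k}$ are locally Lipschitz, and $f(0)=0$, $\sigma(0)=0$. Its generator acts on $V\in C^2(\mathcal D_H;\mathbb R)$ by $\mathcal L_uV=a+b^Tu$, where
\[
a=f^T\nabla V+\tfrac12\operatorname{tr}\bigl(\sigma\sigma^T\nabla^2V\bigr),\qquad b=g^T\nabla V
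\]
are continuous functions of $x$. A continuous feedback $u=h(x)$ with $h(0)=0$ produces the closed-loop system
\begin{equation}\label{cl}
dx=(f(x)+g(x)h(x))\,dt+\sigma(x)\,dw(t),\qquad x(0)=\xi\in\mathcal D_H.
\end{equation}
The system is autonomous, so nothing is lost by starting at time $0$.

A \emph{solution} of~\eqref{cl} with \emph{lifetime} $\zeta\in(0,\infty]$ is a continuous adapted $\mathcal D_H$-valued process for which there are bounded stopping times $\zeta_N\uparrow\zeta$ such that, on each $[0,\zeta_N]$, the process is defined, is bounded by a constant, and satisfies the integral form of~\eqref{cl}. Any filtered probability space satisfying the usual conditions is allowed. For a solution defined in $\mathcal D_H$ for all $t\ge0$, one has $\zeta=\infty$ and may take $\zeta_N=N\wedge\inf\{t:\|x(t)-\xi\|\ge N\}$. We call a solution \emph{$z$-extendable} if $\|y(t)\|\to H$ as $t\uparrow\zeta$ almost surely on $\{\zeta<\infty\}$.

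Our assertions hold for every solution, so uniqueness is not needed. Solutions exist from every interior point of $\mathcal D_H$. Indeed, an It\^o equation with continuous coefficients on $\mathbb R^n$ has a weak solution up to its explosion time~\cite[Ch.~IV, \S2]{IW}, and it suffices to extend the coefficients continuously and to stop at the exit from $\mathcal D_H$.

The following notions are taken from~\cite{ZV}. As usual, $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$.

\begin{definition}
We call $V\in C^2(\mathcal D_H;\mathbb R)$ a $y$-stochastic control Lyapunov function ($y$-SCLF) if, for some $\alpha,\beta_1,\beta_2\in\mathcal K$ and all $x\in\mathcal D_H$,
\[
\beta_1(\|y\|)\le V(x)\le\beta_2(\|y\|),\qquad \inf_{u\in\mathbb R^k}\mathcal L_uV(x)\le-\alpha(\|y\|).
\]
\end{definition}

\begin{definition}
Such a function has the small control property if, for each $\epsilon>0$, every point $(0,z)$ has a neighborhood in which $\inf_{\|u\|<\epsilon}\mathcal L_uV(x)\le-\alpha(\|y\|)$.
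\end{definition}

\begin{definition}\label{d3}
The trivial solution of~\eqref{cl} is $y$-stable in probability if, given $\varepsilon,\gamma>0$, one can find $\delta>0$ such that $P\{\sup_{0\le t<\zeta}\|y(t)\|>\varepsilon\}<\gamma$ for every solution with $\|\xi\|<\delta$.
\end{definition}

\begin{definition}\label{d4}
It is asymptotically $y$-stable in probability if, in addition, there is $\Delta>0$ such that every solution with $\|\xi\|<\Delta$ satisfies $\lim_{t\to\infty}y(t)=0$ almost surely on $\{\zeta=\infty\}$.
\end{definition}

In~\cite{ZV}, the last two definitions are written for solutions defined for all time. They are the case $\zeta=\infty$ of ours.

\section{Main result}

The next statement is Theorem~1 of~\cite{ZV}, with the lifetime made explicit and a quantitative bound added. The two nonzero branches of the feedback law in~\cite{ZV} correspond to the two entries of the maximum in~\eqref{h}.

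\begin{theorem}\label{main}
Let $V$ be a $y$-SCLF for~\eqref{sys} with the small control property. Then the feedback law
\begin{equation}\label{h}
h(x)=\begin{cases}0,&b=0,\\[1mm] -\dfrac{a+\rho}{\|b\|^2}\,b,&b\ne0,\end{cases}
\qquad
\rho=\max\Bigl\{\sqrt{a^2+\|b\|^4},\ \tfrac12\alpha(\|y\|)\Bigr\},
\end{equation}
is continuous on $\mathcal D_H$, satisfies $h(0,z)=0$, and makes the trivial solution of~\eqref{cl} asymptotically $y$-stable in probability in the sense of Definition~\ref{d4}.

More precisely, let $\varepsilon,r>0$, $T\ge0$, and $\mu=\alpha(r)/(2\beta_2(H))$. Every solution satisfies
\begin{equation}\label{est}
P\{\|y(t)\|\ge\varepsilon\ \text{for some}\ t\in[T,\zeta)\}\le
\frac{e^{-\mu T}V(\xi)+(1-e^{-\mu T})\beta_2(r)}{\beta_1(\varepsilon)}.
\end{equation}
The event $\{\zeta=\infty,\ y(t)\to0\}$ has probability $1$ if the solution is defined in $\mathcal D_H$ for all time, and probability at least $1-V(\xi)/\beta_1(H)$ if it is only $z$-extendable.
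\end{theorem}

\begin{proof}
\emph{The feedback.} We write $\alpha$ for $\alpha(\|y\|)$. Where $b\ne0$, we have $\mathcal L_hV=-\rho$. Where $b=0$, Definition~1 gives $\mathcal L_hV=a\le-\alpha$. Thus
\begin{equation}\label{LV}
\mathcal L_hV\le-\alpha/2\quad\text{on }\mathcal D_H.
\end{equation}
Each point $(0,z)$ is an interior minimum of $V$, so $b$ and $h$ vanish there.

Continuity of $h$ is clear where $b\neq0$. Let $b(x_0)=0$, $x_0=(y_0,z_0)$, and $\epsilon>0$. In some neighborhood of $x_0$,
\[
a+\alpha/2\le\epsilon\|b\|.
\]
For $y_0\ne0$, this holds because the left side is negative at $x_0$. For $y_0=0$, it follows from Definition~2, since $\inf_{\|u\|<\epsilon}\mathcal L_uV=a-\epsilon\|b\|$. In that neighborhood,
\[
0\le a+\rho\le\max\{a+|a|+\|b\|^2,\ a+\alpha/2\}\le2\epsilon\|b\|+\|b\|^2,
\]
and so $\|h\|\le2\epsilon+\|b\|$. Hence $h(x)\to0=h(x_0)$ as $x\to x_0$.

\emph{The estimate.} Consider the nonnegative function
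\[
W(t,x)=\varphi(t)V(x)+(1-\varphi(t))\beta_2(r),\qquad \varphi(t)=\min\{1,e^{\mu(t-T)}\}.
\]
We have $\mu(V-\beta_2(r))\le\alpha/2$ on $\mathcal D_H$: the left side is nonpositive if $\|y\|\le r$, and is at most $\mu\beta_2(H)=\alpha(r)/2$ otherwise. Therefore, by~\eqref{LV},
\[
(\partial_t+\mathcal L_h)W=
\left\{\begin{array}{ll}
\varphi\,[\mu(V-\beta_2(r))+\mathcal L_hV],&t<T\\[1mm]
\mathcal L_hV,&t>T
\end{array}\right\}\le0 .
\]
Let $\tau=\inf\{t\in[T,\zeta):\|y(t)\|\ge\varepsilon\}$, with $\inf\emptyset=\infty$, and let $\theta=\tau\wedge\zeta_N$. Dynkin's formula applies to $W$ on $[0,\theta]$, since time and state are bounded there. (The corner of $\varphi$ is harmless: It\^o's product rule holds for a Lipschitz deterministic factor.) On $\{\tau\le\zeta_N\}$ we have $W(\theta,x(\theta))=V(x(\tau))\ge\beta_1(\varepsilon)$, so
\[
\beta_1(\varepsilon)\,P\{\tau\le\zeta_N\}\le E\,W(\theta,x(\theta))\le W(0,\xi).
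\]
The events $\{\tau\le\zeta_N\}$ increase to $\{\tau<\infty\}$, and~\eqref{est} follows.

\emph{Consequences.} For $T=0$, the right side of~\eqref{est} is $V(\xi)/\beta_1(\varepsilon)$, which tends to zero as $\xi\to0$. This is $y$-stability in probability.

The event $\{\zeta=\infty,\ \limsup_{t\to\infty}\|y(t)\|>\varepsilon\}$ is contained in the event in~\eqref{est} for every $T$. Letting $T\to\infty$ and then $r\to0$ shows that it has probability zero. Taking $\varepsilon=1,\frac12,\frac13,\dots$, we get $y(t)\to0$ almost surely on $\{\zeta=\infty\}$, for every $\xi$.

Finally, for a $z$-extendable solution, \eqref{est} with $T=0$ and $\varepsilon\uparrow H$ gives $P\{\zeta<\infty\}\le V(\xi)/\beta_1(H)$.
\end{proof}

\section{A diffusion that leaves the cylinder}

We first show that hypotheses imposed on $\mathcal D_H$ cannot give convergence with probability one if paths that leave $\mathcal D_H$ are counted too. Consider the planar system
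\begin{equation}\label{ex1}
dy=-y(2-y)^2dt+y(2-y)\,dw(t),\qquad dz=u\,dt,
\end{equation}
with $H=1$ and $V=y^2$. For every $u$,
\[
\mathcal L_uV=-y^2(2-y)^2\le-y^2\quad\text{on }\mathcal D_1 .
\]
So $V$ is a $y$-SCLF with the small control property and $\alpha(r)=r^2$. Formula~\eqref{h} gives $h=0$. The variable $z$ does not blow up under bounded controls, so all the assumptions of~\cite{ZV} hold.

Let $y(0)=y_0\in(0,1)$, and follow the solution in the whole plane. The coefficients of the first equation are locally Lipschitz and vanish at $0$ and $2$. By uniqueness, $y(t)$ stays in $[0,2]$ for all time. It\^o's formula gives $d(y^3)=3y^3(2-y)\,dw$, and hence $E\,y(t)^3=y_0^3$. The contribution of the paths with $y(t)\to0$ to this expectation tends to zero by bounded convergence, and $y^3\le8$ on the other paths. Thus
\[
P\{y(t)\not\to0\}\ge y_0^3/8>0
\]
for arbitrarily small $y_0>0$ and any control. By Theorem~\ref{main}, almost all of these paths leave $\mathcal D_1$.

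Consequently, Theorem~1 of~\cite{ZV} is false if it is read as a claim of probability one regardless of exits. For $z$-extendable solutions, Theorem~\ref{main} shows instead that the probability of convergence tends to one as $y_0\to0$. This is the attractivity requirement used in~\cite{Khas,ZV19}.

\section{Finite escape time under the feedback law}

In~\cite{ZV}, $z$-extendability is formulated for essentially bounded controls. Since $h$ may be unbounded in $z$, this property need not pass to the closed loop. Consider the system without noise
\begin{equation}\label{ex2}
\dot y=\frac{u}{1+z^2},\qquad \dot z=z-u,
\end{equation}
whose solutions do not blow up under bounded controls. Take any $H>0$, $V=y^2/2$, and $\alpha(r)=2r^2$. Then $a=0$ and $b=y/(1+z^2)$, so $V$ is a $y$-SCLF. The inequality of Definition~2 holds whenever $|y|(1+z^2)\le\epsilon/2$, which proves the small control property.

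Formula~\eqref{h} gives $\rho=y^2$ and $h=-y(1+z^2)$, and the closed-loop system is
\[
\dot y=-y,\qquad \dot z=z+y(1+z^2).
\]
For $y(0)=y_0\in(0,H)$ and $z(0)=0$, the function $v=e^{-t}z$ satisfies $\dot v=y_0(e^{-2t}+v^2)$. It is positive for $t>0$ and $\dot v\ge y_0v^2$, so it blows up in finite time while $|y|<H$. For this reason, the last assertion of Theorem~\ref{main} requires $z$-extendability of the closed-loop solution itself. Estimate~\eqref{est} needs no extendability at all.

\section{Conclusion}

For a $y$-SCLF with the small control property, the partial stabilization theorem of~\cite{ZV} has been reduced to two pointwise inequalities. The local bound $\|h\|\le2\epsilon+\|b\|$ gives continuity of the feedback. The inequality $(\partial_t+\mathcal L_h)W\le0$ gives estimate~\eqref{est}, which contains both stability in probability and almost sure convergence of $y$ on the paths that exist in $\mathcal D_H$ for all time. The examples of Sections~4 and~5 exhibit the two ways in which a path can fail to do so.

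\begin{thebibliography}{99}

\bibitem{Kushner}
Kushner H.J. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{Khas}
Khasminskii R. \emph{Stochastic Stability of Differential Equations}. 2nd ed. Springer, 2012.

\bibitem{Artstein}
Artstein Z. Stabilization with relaxed controls. \emph{Nonlinear Analysis: Theory, Methods \& Applications}, 7 (1983), 1163--1173.

\bibitem{Sontag}
Sontag E.D. A ``universal'' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems \& Control Letters}, 13 (1989), 117--123.

\bibitem{Florch}
Florchinger P. Lyapunov-like techniques for stochastic stability. \emph{SIAM Journal on Control and Optimization}, 33 (1995), 1151--1169.

\bibitem{RO}
Rumyantsev V.V., Oziraner A.S. \emph{Stability and Stabilization of Motion with Respect to a Part of Variables}. Nauka, 1987 (in Russian).

\bibitem{Sharov}
Sharov V.F. Stability and stabilization of stochastic systems vis-a-vis some of the variables. \emph{Avtomatika i Telemekhanika}, 1978, no.~11, 63--71 (in Russian).

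\bibitem{Vor}
Vorotnikov V.I., Martyshenko Yu.G. On the partial stability in probability of nonlinear stochastic systems. \emph{Automation and Remote Control}, 80 (2019), 856--866.

\bibitem{ZV19}
Zuyev A., Vasylieva I. Partial stabilization of stochastic systems with application to rotating rigid bodies. arXiv:1907.05704, 2019.

\bibitem{Z2000}
Zuyev A. Stabilization of non-autonomous systems with respect to a part of variables by means of control Lyapunov functions. \emph{Journal of Automation and Information Sciences}, 32 (2000), 18--25.

\bibitem{ZV}
Zuyev A., Vasylieva I. Control design for partial stabilization of nonlinear mechanical systems with random disturbances. \emph{Transactions of Institute of Mathematics, the NAS of Ukraine}, 16 (2019), no.~2, 209--223; arXiv:2006.00611.

\bibitem{NPP}
Neri M., Pischke N., Powell T. An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, 2025.

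\bibitem{IW}
Ikeda N., Watanabe S. \emph{Stochastic Differential Equations and Diffusion Processes}. 2nd ed. North-Holland, 1989.

\end{thebibliography}

\end{document}
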